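\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Sampler-Robust Optimization without Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampler-Robust Optimization (SRO), introduced by Zhang and Li, hedges a decision against a ball of perturbations of a learned generator. Its reliability certificate assumes \emph{coverage}: some generator in the ball reproduces the true law exactly. We remove this assumption for Lipschitz losses that are convex in the outcome. The key result is that inflating and shifting the generator's output is at least as pessimistic as an entire nonparametric transport ball, with constants free of every dimension. As a consequence, both the Wasserstein error of the generator and the Monte Carlo error enter the certificate squared. If the generator has a Gaussian noise floor, misspecification that is small in each direction is absorbed exactly, even when its total size grows with the dimension. Bounded misspecification that escapes a discriminator of dimension-free width is absorbed up to any prescribed accuracy. For well-conditioned generators, SRO is equivalent, up to a constant factor in the radius, to a nonparametric robust problem. Up to that factor, it can be solved in polynomial time without an inner maximization.
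\end{abstract}

\section{Introduction}

Learned generators now supply the scenarios for many stochastic programs, and their errors pass into the resulting decisions. \citet{zhang2026sro} propose to guard against these errors by optimizing against the worst sampler in a ball of generator parameters. They prove that the simulated worst-case value bounds the true expected loss, up to a Monte Carlo term and a favorable but unquantified slack.

That theorem assumes that the ball contains the true law. A generator has finitely many parameters, and its outputs often lie on a set of lower dimension than the data. In the experiments of Zhang and Li, eight latent variables generate the returns of ten or twenty assets. Coverage should therefore be expected to fail on real data, whatever the radius. The basic question is whether a parameter ball protects against errors that no choice of parameters can express.

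Other generative ambiguity sets also confine the adversary to a model family \citep{michel2021,wen2026,zhang2026gdro}. They lead to nonconcave inner problems, for which the convergence theory of \citet{zhang2026gdro} assumes an oracle. Wasserstein robust optimization obtains nonparametric protection from an infinite-dimensional adversary \citep{esfahani2018,gao2023}. That adversary is known to reduce to an affine map for quadratic losses and elliptical nominal laws \citep{kuhn2019}. Inflating an ensemble about its mean is also a long-standing remedy for filter error in data assimilation \citep{anderson1999}.

We show that, up to a constant in the radius, inflation and translation suffice to dominate a transport ball for \emph{every} convex Lipschitz loss and \emph{every} nondegenerate generator. Such losses include portfolio losses with Lipschitz concave utility, CVaR objectives, newsvendor costs, and linear programs with complete fixed recourse and uncertain right-hand sides. The parameter ball need not contain the truth. It only has to dominate the truth in convex order, which is much easier.

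Two recent results enter the proofs. The subgaussian part of our domination theorem uses the comparison theorem of \citet{vanhandel2025}, which builds on work of Talagrand and of J.~Liu. The discriminator bound adapts the sparsification argument of \citet{de2024}. Our basic inequality, Lemma~\ref{lem:pair}, is a dimension-free relative of a maximal-correlation bound of \citet{santambrogio2016}. The use of transport inequalities for robust finite-sample bounds follows \citet{gao2023}.

\paragraph{Contributions.}
\begin{itemize}
\item We prove that two explicit samplers in the parameter ball dominate a nonparametric ambiguity set. For well-conditioned generators this characterizes, up to a constant in the radius, the true laws for which SRO is a valid bound.
\item We give a finite-sample certificate without coverage and without an unknown slack. Neither the latent dimension, the outcome dimension, nor the number of parameters appears in it.
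\item We give a stochastic subgradient method with a global guarantee. It never differentiates the generator.
\end{itemize}

\section{Sampler-Robust Optimization under Misspecification}

We fix the context and omit it from the notation. The nominal sampler is $Y=G_{\hat\theta}(z)\in\R^d$, where $z$ is standard Gaussian and $G_{\hat\theta}$ is $L_z$-Lipschitz. Its law is $P$ and its mean is $m$. The true outcome $Y^\star$ has an arbitrary law $P^\star$ with finite mean. For each decision $\omega\in\W$, the loss $f(\omega,\cdot)$ is convex and $L_y$-Lipschitz on $\R^d$. We write $|\cdot|$ for the Euclidean norm, and set
\[
J(\omega)=\E f(\omega,Y),\qquad J^\star(\omega)=\E f(\omega,Y^\star).
\]
For the ball $\Theta_\rho=\{\theta:\|\theta-\hat\theta\|\le\rho\}$ and independent latent draws $z_1,\dots,z_N$, the SRO objectives are
\[
U_\rho(\omega)=\sup_{\theta\in\Theta_\rho}\E f(\omega,G_\theta(z)),\qquad
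\hat U_N(\omega)=\sup_{\theta\in\Theta_\rho}\frac1N\sum_{i=1}^N f(\omega,G_\theta(z_i)).
\]

\subsection{Inflated and shifted samplers}

The \emph{spread} of $Y$ is
\begin{equation}
\sigma=\inf_{|u|=1}\ \inf_{a\in\R}\ \E|\ip uY-a|.
\end{equation}
We assume $\sigma>0$. This says only that $Y$ is not confined to a hyperplane; no density is needed. Define
\[
S_{t,b}(y)=m+(1+t)(y-m)+b,\qquad J_{t,b}(\omega)=\E f(\omega,S_{t,b}Y).
\]
Our standing requirement on the ball is that, for some $\tau\in(0,1]$,
\begin{equation}\label{eq:output}
S_{t,b}\circ G_{\hat\theta}\in\{G_\theta:\theta\in\Theta_\rho\}
\quad\text{whenever } 0\le t\le\tau,\ |b|\le\tau\sigma .
\end{equation}
Any perturbable affine output layer $h\mapsto Wh+w_0$ provides this, because $S_{t,b}$ changes $(W,w_0)$ by $(tW,\,t(w_0-m)+b)$. One may take
\[
\tau=\min\Bigl\{1,\ \frac{\rho}{\|W\|+|w_0-m|+\sigma}\Bigr\}.
\]
Here $\|W\|$ is the Frobenius norm for a Euclidean parameter ball, and the operator norm for a layerwise operator-norm ball. Thus $\tau$ is the radius measured in relative terms.

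We write $X\preceq X'$ for convex order: $\E\ell(X)\le\E\ell(X')$ for all convex Lipschitz $\ell$. We say that $Y$ has \emph{Gaussian floor} $\sigma_0>0$ if $\sigma_0\xi\preceq Y-m$, where $\xi\sim\mathcal N(0,I_d)$. By Jensen's inequality, every sampler that ends by adding independent $\mathcal N(0,\sigma_0^2I)$ noise has this property. We assume a floor only where stated.

\subsection{Worst-case displacements}

A \emph{displacement} is a random vector $\Delta$ coupled with $Y$ in any way. Its subgaussian size is
\[
\|\Delta\|_\psi=\inf\Bigl\{r>0:\ \sup_{|u|=1}\E\exp\bigl(\ip u\Delta^2/2r^2\bigr)\le2\Bigr\}.
\]
This measures one direction at a time. Independent centered errors of size $r$ in each coordinate have $\|\Delta\|_\psi=O(r)$, although their length is of order $r\sqrt d$.

Let $c>0$ be the universal constant fixed in Appendix~\ref{app:setup}. Call $\Delta$ \emph{$t$-admissible} if one of the following holds:
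\begin{enumerate}
\item[(i)] $|\Delta|\le t\sigma/8$ almost surely;
\item[(ii)] $Y$ has Gaussian floor $\sigma_0$ and $\|\Delta\|_\psi\le ct\sigma_0$.
\end{enumerate}
The corresponding nonparametric worst case is
\[
R_t(\omega)=\sup\{\E f(\omega,Y+\Delta):\ \Delta\text{ is $t$-admissible}\}.
\]
Case (i) alone gives the $\infty$-Wasserstein ball of radius $t\sigma/8$. Let $g(\omega)=\E\nabla_yf(\omega,Y)$, where $\nabla_y$ denotes the subgradient of least norm, and set
\begin{equation}\label{eq:C}
C_t(\omega)=J(\omega)+\tfrac12\bigl(J_{t,0}(\omega)-J(\omega)\bigr)+\tfrac{t\sigma}8|g(\omega)|.
\end{equation}
Throughout, $0/|0|=0$.

\begin{theorem}[Domination]\label{thm:dom}
Let $0<t\le\tau$, $\omega\in\W$, and $b=\frac{t\sigma}4\,g(\omega)/|g(\omega)|$. Then
\[
R_t(\omega)\ \le\ C_t(\omega)\ \le\ \tfrac12J_{t,0}(\omega)+\tfrac12J_{0,b}(\omega)\ \le\ U_\rho(\omega).
\]
\end{theorem}

A reverse inequality holds when small parameter changes produce small displacements. Let $D_r(\omega)$ be the supremum of $\E f(\omega,Y+\Delta)$ over all displacements with $\|\Delta\|_\psi\le r$.

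\begin{corollary}[Equivalence]\label{cor:equiv}
Suppose $Y$ has Gaussian floor $\sigma_0$ and $\|G_\theta(z)-G_{\hat\theta}(z)\|_\psi\le\Lambda\|\theta-\hat\theta\|$ on $\Theta_\rho$. With $r=c\tau\sigma_0$,
\[
U_{r/\Lambda}\ \le\ D_r\ \le\ C_\tau\ \le\ U_\rho\ \le\ D_{\Lambda\rho}.
\]
Moreover, $J^\star\le U_\rho$ holds for all convex Lipschitz losses
\begin{itemize}
\item if $Y^\star\preceq Y+\Delta$ for some displacement with $\|\Delta\|_\psi\le r$, and
\item only if $Y^\star\preceq Y+\Delta$ for some displacement with $\|\Delta\|_\psi\le\Lambda\rho$.
\end{itemize}
\end{corollary}

The two radii differ by the condition number $\kappa=\Lambda\rho/r$. As an example, take a Gaussian decoder $H_\theta(z')+s\xi$ with $z'\in\R^k$, where $H_\theta$ is a network with $1$-Lipschitz activations that vanish at zero. Perturb all weight matrices in operator norm, all biases, and $s$, each by at most $\rho\le1$. Induction over the layers gives $|H_\theta(z')-H_{\hat\theta}(z')|\le C\|\theta-\hat\theta\|(1+|z'|)$. Hence $\kappa$ is bounded in terms of the depth, the nominal layer and bias norms, $k$, and the nominal $s>0$. The bound does not involve $d$, $\rho$, or the widths.

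\paragraph{Sharpness-aware interpretation.}
Zhang and Li view $U_\rho-J$ as a sharpness penalty. Corollary~\ref{cor:equiv} and \eqref{eq:C} identify it. Up to the factor $\kappa$ in the radius, sharpness with respect to all the weights has two components: the cost of inflating the scenarios, and the norm of the mean outcome gradient.

\paragraph{Probabilistic guarantee.}
Let $\varepsilon_N$ be the Monte Carlo term of \citet{zhang2026sro}, which has order $N^{-1/2}$ and depends on the covering number of $\W$. Appendix~\ref{app} contains the exact form of the next result and all proofs.

\begin{theorem}[Informal]\label{thm:informal}
Coverage is not assumed. With high probability over the latent draws, for all $\omega\in\W$,
\[
J^\star(\omega)\ \le\ \hat U_N(\omega)+L_y\,e(P^\star)+O\Bigl(\frac{\varepsilon_N^2}{L_y\tau\sigma}\Bigr),
\]
where $e(P^\star)$ is given by any of the three regimes below.
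\end{theorem}

\paragraph{Three regimes of misspecification.}
\begin{enumerate}
\item \emph{Small overall.} One may always take $e(P^\star)=6W_2^2(P^\star,P)/(\tau\sigma)$, where $W_2$ is the quadratic Wasserstein distance. The nominal objective can be wrong by $L_yW_2$, so robustification squares the error.
\item \emph{Small in each direction.} With a Gaussian floor, $e(P^\star)=0$ if some coupling has $\|Y^\star-Y\|_\psi\le c\tau\sigma_0/3$. Here $W_2$ can be of order $\sqrt d$, and the two laws can be mutually singular.
\item \emph{Invisible to a discriminator.} With a Gaussian floor and bounded $W_2$, the term $e(P^\star)$ is, up to any fixed accuracy, the advantage of the best maximum of $M$ affine functions. The width $M$ does not depend on any dimension.
\end{enumerate}

The third regime addresses a known limitation of adversarial training: with finitely many observations, it controls discriminators of bounded size but need not control Wasserstein distance \citep{arora2017}. Our proof shows that this is enough. Either a convex loss is close to such a discriminator, or it is so sharp that inflation already pays for the error.

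\section{Solving the Problem with Two Samplers}

Theorem~\ref{thm:dom} replaces the nonconcave inner maximization by a coin flip between an inflated sampler and a shifted one. In this section $\W$ is compact and convex with diameter $D_\W$, and $f(\cdot,y)$ is convex with subgradients of norm at most $L_\omega$. The quantities $m$ and $\sigma$ depend only on the nominal sampler and are treated as inputs.

\begin{algorithm}[ht]
\caption{Inflate-or-Shift Subgradient Method}\label{alg}
\begin{algorithmic}[1]
\Require Nominal sampler, $m$, $\sigma$, $\tau$, batch size $B$, iterations $T$, start $\omega_1\in\W$
\For{$j=1$ to $T$}
\State Let $\hat g_j$ be the average of $\nabla_yf(\omega_j,Y)$ over $B$ fresh nominal draws
\State Set $b_j\gets\frac{\tau\sigma}4\,\hat g_j/|\hat g_j|$ and draw a fresh nominal $Y_j$
\State Set $\tilde Y_j\gets S_{\tau,0}Y_j$ or $\tilde Y_j\gets Y_j+b_j$, each with probability $1/2$
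\State $\omega_{j+1}\gets\Pi_\W\bigl(\omega_j-\frac{D_\W}{L_\omega\sqrt T}\nabla_\omega f(\omega_j,\tilde Y_j)\bigr)$
\EndFor
\State \Return $\bar\omega=T^{-1}\sum_{j\le T}\omega_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
The output of Algorithm~\ref{alg} satisfies
\[
\E R_\tau(\bar\omega)\ \le\ \inf_{\omega\in\W}U_\rho(\omega)+\frac{D_\W L_\omega}{\sqrt T}+\frac{\tau\sigma L_y}{4\sqrt B}.
\]
Under the hypotheses of Corollary~\ref{cor:equiv}, the same bound holds for $\E U_{\rho/\kappa}(\bar\omega)$.
\end{theorem}

\paragraph{Discussion.}
A local ascent method returns a lower bound on the worst case, whereas a certificate needs an upper bound. Theorem~\ref{thm:alg} controls the global worst case over all weights, at the price of the factor $\kappa$ in the radius. Accuracy $\epsilon$ takes $O(\epsilon^{-4})$ sampler calls, with a constant determined by the quantities in the displayed bound.

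\section{Limits of the Guarantee}

In the following examples, the ball consists exactly of the samplers in \eqref{eq:output}, and $\ell$ is a single loss.

\paragraph{The order $W_2^2/\tau$ is optimal.}
Let $Y$ be uniform on $[-1,1]$, which is a Lipschitz image of a Gaussian, and let $\ell(y)=(y-1-2\tau)_+$. Then $U_\rho=\hat U_N=0$. For $p\le\tau/2$, put $Y^\star=Y+4\tau\mathbf 1\{Y>1-2p\}$. Then $W_2^2\le16\tau^2p$, and $J^\star\ge\tau p\ge W_2^2/(16\tau)$.

\paragraph{The exponent of $N$ is optimal.}
For large $N$, choose $a>1$ with $\Pr(z>a)=1/N$. Let $Y^\star=Y=\max\{-1,\min\{z,1\}\}+(z-a)_+$, and keep the same loss. With probability at least $1/4$, no latent draw exceeds $a$, and then $\hat U_N=0$. However, $J^\star=\E(z-a-2\tau)_+=N^{-1-o(1)}$.

\paragraph{Convexity cannot be dropped.}
Let $Y\sim\mathcal N(0,1)$ and $\ell(y)=h\cos(y/h)$. Obtain $Y^\star$ by rounding $Y$ to $2\pi h\mathbb Z$. Then $|Y^\star-Y|\le\pi h$ and $J^\star=h$, while $U_\rho\le he^{-1/(2h^2)}$. The error is of first order as $h\to0$.

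\paragraph{The third regime needs robustification.}
Let $Y\sim\mathcal N(0,I_d)$ and $Y^\star=(1+d^{-1/2})Y$, so that $W_2=1$. A maximum of $M$ affine functions with slopes of norm at most one has advantage at most $\sqrt{2\log M/d}$. For $\ell(y)=|y|$, however, $J^\star-J\to1$ as $d\to\infty$. Without inflation, the discriminator would need exponentially many pieces.

\section{Conclusion}

For convex losses, a ball of generator parameters protects against far more than the laws it contains. Its output layer dominates a nonparametric neighborhood, and this gives both a certificate without coverage and a solver without an inner maximization. We have not optimized the constants. Our bound on the discriminator width is doubly exponential in a power of the inverse accuracy, and we do not know the optimal dependence.

\appendix
\section{Formal Guarantee and Proofs}\label{app}

\subsection{Assumptions and setup}\label{app:setup}

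The assumptions are as follows. Only Theorem~\ref{thm:main} uses (B4).
\begin{itemize}
\item[(B1)] \textbf{Loss.} Each $f(\omega,\cdot)$ is convex and $L_y$-Lipschitz on $\R^d$.
\item[(B2)] \textbf{Nominal sampler.} The map $G_{\hat\theta}$ is $L_z$-Lipschitz, $z$ is standard Gaussian, and $\sigma>0$.
\item[(B3)] \textbf{Output perturbations.} Condition \eqref{eq:output} holds with $\tau\in(0,1]$.
\item[(B4)] \textbf{Decisions.} Each $f(\cdot,y)$ is $L_\omega$-Lipschitz, and $\W$ contains an $\varepsilon$-net of size $N_\W(\varepsilon)$.
\end{itemize}

We use three known results.
\begin{itemize}
\item[(F1)] \textbf{Gaussian concentration and transport.} Under (B2), an $a$-Lipschitz function $h$ satisfies $\operatorname{Var}h(Y)\le a^2L_z^2$ and $\Pr(|h(Y)-\E h(Y)|>aL_zx)\le2e^{-x^2/2}$. In particular, $\sigma\le L_z$. Also $W_2^2(Q,P)\le2L_z^2\,\mathrm{KL}(Q\|P)$ for every law $Q$. This is the inequality of \citet{talagrand1996}, applied to the latent density $(dQ/dP)\circ G_{\hat\theta}$.
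\item[(F2)] \textbf{Subgaussian comparison} \citep{vanhandel2025}. There is a universal $c_0$ with the following property. If $\E X=0$ and $\Pr(|\ip uX|>x)\le2e^{-x^2/2}$ for all unit $u$ and all $x\ge0$, then $X\preceq c_0\xi$.
\item[(F3)] \textbf{Majorizing measures} \citep{talagrand2014}. There is a universal $c_1$ such that every nonempty compact $\mathcal V\subset\R^d$ has partitions $\mathcal A_n$, $n\ge0$, with $|\mathcal A_n|\le2^{2^n}$ and
\[
\sup_{v\in\mathcal V}\sum_{n\ge0}2^{n/2}\operatorname{diam}A_n(v)\le c_1\E\sup_{v\in\mathcal V}\ip v\xi .
\]
Here $A_n(v)$ is the cell of $\mathcal A_n$ that contains $v$.
\end{itemize}

Fix $c=1/\max\{30,4c_0\}$. For a convex Lipschitz $\ell$, let $\nabla\ell$ be its least-norm subgradient and $\ell^*$ its convex conjugate. Let $\mathcal F_M$ consist of the functions $y\mapsto\max_{j\le M}(\ip{v_j}y+a_j)$ with $|v_j|\le1$, and put
\[
\mathrm{Adv}_M=\sup_{F\in\mathcal F_M}\bigl(\E F(Y^\star)-\E F(Y)\bigr)\ge0.
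\]

\subsection{Formal theorem}

\begin{theorem}[Uniform bound without coverage]\label{thm:main}
Assume \textup{(B1)--(B4)}. Define $e$ in any one of the following ways.
\begin{enumerate}
\item[(a)] $e=6W_2^2(P^\star,P)/(\tau\sigma)$.
\item[(b)] $e=0$, provided $Y$ has Gaussian floor $\sigma_0$ and some coupling has $\|Y^\star-Y\|_\psi\le c\tau\sigma_0/3$.
\item[(c)] $e=\mathrm{Adv}_M+\gamma L_z$ with $\gamma\in(0,1]$, provided $Y$ has Gaussian floor $\sigma_0$, $W_2(P^\star,P)\le KL_z$ for some $K\ge1$, and
\[
\log\log M\ge\frac{CK^4L_z}{\tau\sigma_0\gamma^3},
\]
where $C$ is a universal constant.
\end{enumerate}
Let $\varepsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $z_1,\dots,z_N$, every $\omega\in\W$ satisfies
\begin{equation}\label{eq:main}
J^\star(\omega)\le\hat U_N(\omega)+L_y\,e+\frac{1024\,L_yL_z^2}{\tau\sigma}\cdot\frac{\log N_\W(\varepsilon)+\log(1/\delta)}{N}+2L_\omega\varepsilon .
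\end{equation}
\end{theorem}

\subsection{Two lemmas on convex order}

For centered $Y$ and convex $\ell$, the function $s\mapsto\E\ell(sY)$ is convex and is minimized at $0$. It is therefore nondecreasing for $s\ge0$. We use this without further comment.

\begin{lemma}\label{lem:pair}
Let $Y$ be any centered integrable random vector with spread $\sigma$.
\begin{enumerate}
\item[(a)] If $X$ is centered and its support has diameter at most $\sigma$, then $X\preceq Y$.
\item[(b)] Every convex Lipschitz $\ell$ satisfies $\E\ip{\nabla\ell(Y)}Y\ge\frac\sigma2\,\E|\nabla\ell(Y)-\E\nabla\ell(Y)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell$ be convex and Lipschitz. Fix $x,x'\in\R^d$, put $u=\nabla\ell(x)-\nabla\ell(x')$, and let $a$ be a median of $\ip uY$. Breaking ties at random, choose an event $E$ of probability $1/2$ such that $\ip uY\ge a$ on $E$ and $\ip uY\le a$ off $E$. Since $Y$ is centered,
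\[
\E[\mathbf 1_E\ip uY]=\tfrac12\E\bigl[(\mathbf 1_E-\mathbf 1_{E^c})(\ip uY-a)\bigr]=\tfrac12\E|\ip uY-a|\ge\tfrac\sigma2|u|.
\]
Bound $\ell(Y)$ below by the tangent plane at $x$ on $E$, and by the tangent plane at $x'$ off $E$. Since $\E[\mathbf 1_{E^c}Y]=-\E[\mathbf 1_EY]$, we obtain
\[
\E\ell(Y)\ge\tfrac12\bigl[\ell(x)-\ip{\nabla\ell(x)}x\bigr]+\tfrac12\bigl[\ell(x')-\ip{\nabla\ell(x')}{x'}\bigr]+\tfrac\sigma2|u|.
\]
Averaging over independent copies $X,X'$ of any integrable vector gives
\begin{equation}\label{eq:pair}
\E\ell(Y)\ge\E\ell(X)-\E\ip{\nabla\ell(X)}X+\tfrac\sigma2\E|\nabla\ell(X)-\nabla\ell(X')|.
\end{equation}
In case (a),
\[
\E\ip{\nabla\ell(X)}X=\tfrac12\E\ip{\nabla\ell(X)-\nabla\ell(X')}{X-X'}\le\tfrac\sigma2\E|\nabla\ell(X)-\nabla\ell(X')|,
\]
so \eqref{eq:pair} yields $\E\ell(Y)\ge\E\ell(X)$. For (b), give $X$ the law of $Y$ in \eqref{eq:pair} and apply Jensen's inequality in $X'$.
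\end{proof}

\begin{lemma}\label{lem:inflate}
Let $Y$ and $\Delta$ be centered and integrable, and let $s>0$. Then $Y+\Delta\preceq(1+s)Y$ holds under every coupling if and only if $\Delta\preceq sY$.
\end{lemma}

\begin{proof}
Suppose $\Delta\preceq sY$. Under any coupling, convexity gives
\[
\E\ell(Y+\Delta)\le\frac1{1+s}\E\ell\bigl((1+s)Y\bigr)+\frac s{1+s}\E\ell\Bigl(\frac{1+s}s\Delta\Bigr)\le\E\ell\bigl((1+s)Y\bigr).
\]

The converse uses the link between convex order and maximal correlation \citep[see][]{wiesel2023}. Fix $\ell$ and put $V=\nabla\ell(\Delta)$. Let $\Gamma(X)$ be the supremum of $\E\ip XV$ over couplings of $X$ and $V$. If $X\preceq X'$, some coupling has $\E[X'\mid X]=X$ \citep{strassen1965}, and hence $\Gamma(X)\le\Gamma(X')$. Gluing nearly optimal couplings of $(Y,V)$ to the pair $(V,\Delta)$ and using the hypothesis gives $\Gamma(Y)+\E\ip\Delta V\le(1+s)\Gamma(Y)$. By the Fenchel--Young inequality,
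\[
\E\ell(\Delta)=\E\ip\Delta V-\E\ell^*(V)\le\Gamma(sY)-\E\ell^*(V)\le\E\ell(sY).\qedhere
\]
\end{proof}

The converse shows that a Gaussian floor is necessary for inflation to absorb Gaussian displacements under every coupling.

\subsection{Proofs of Theorem~\ref{thm:dom} and Corollary~\ref{cor:equiv}}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
Translate so that $m=0$. Write $\ell=f(\omega,\cdot)$ and omit $\omega$. Let $\Delta$ be $t$-admissible with mean $\mu$. Let $\Delta'$ equal $\Delta$ or $-\mu$ according to an independent fair coin, so that $\Delta'$ is centered. We claim that
\begin{equation}\label{eq:claim}
\Delta'\preceq\tfrac t4Y\qquad\text{and}\qquad|\mu|\le t\sigma/8 .
\end{equation}

In case (i), the bound on $\mu$ is immediate. The support of $\Delta'$ has diameter at most $t\sigma/4$, which is the spread of $tY/4$. Lemma~\ref{lem:pair}(a) gives the claim.

In case (ii), put $r=ct\sigma_0$. Jensen's inequality gives $\exp(\ip u\mu^2/2r^2)\le2$ for every unit $u$. Hence $\|\Delta'\|_\psi\le r$ and $|\mu|\le1.2\,r$. Markov's inequality and (F2) give
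\[
\Delta'\preceq c_0r\xi\preceq(c_0r/\sigma_0)Y\preceq\tfrac t4Y.
\]
A centered scalar $X$ satisfies $\E|X|\le\E|X-a|+|a|\le2\E|X-a|$ for every $a$. The floor therefore implies $\sigma\ge\frac12\sigma_0\sqrt{2/\pi}\ge\sigma_0/3$. Since $c\le1/30$, we get $|\mu|\le0.12\,t\sigma$, which proves \eqref{eq:claim}.

Lemma~\ref{lem:inflate} and the convexity of $s\mapsto J_{s,0}$ now give
\[
\tfrac12\E\ell(Y+\Delta)+\tfrac12\E\ell(Y-\mu)=\E\ell(Y+\Delta')\le J_{t/4,0}\le J+\tfrac14(J_{t,0}-J).
\]
The subgradient inequality gives $\E\ell(Y-\mu)\ge J-|\mu||g|$. Together these yield $\E\ell(Y+\Delta)\le C_t$. The subgradient inequality also gives $J_{0,b}\ge J+\frac{t\sigma}4|g|$, which is the second inequality of the theorem. The third follows from (B3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
The ball contains a shift of length $\tau\sigma$, so $\tau\sigma\le1.2\,\Lambda\rho$ and hence $r\le\Lambda\rho$. The outer two inequalities follow by taking $\Delta=G_\theta(z)-G_{\hat\theta}(z)$. The inner two follow from Theorem~\ref{thm:dom}, and they imply the ``if'' statement.

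For the ``only if'' statement, let $\mathcal Q$ be the set of laws of $Y+\Delta$ with $\|\Delta\|_\psi\le\Lambda\rho$. The corresponding set of couplings is convex, tight, and weakly closed, so $\mathcal Q$ is convex and weakly compact. Its second moments are uniformly bounded, so $Q\mapsto\E_Q\ell$ is continuous on $\mathcal Q$ for Lipschitz $\ell$. The minimax theorem, with $\ell$ ranging over convex $1$-Lipschitz functions, gives
\[
\min_{Q\in\mathcal Q}\sup_\ell\bigl(\E\ell(Y^\star)-\E_Q\ell\bigr)=\sup_\ell\min_{Q\in\mathcal Q}\bigl(\E\ell(Y^\star)-\E_Q\ell\bigr).
\]
If $J^\star\le U_\rho\le D_{\Lambda\rho}$ for every such loss, the right side is at most $0$. A minimizing $Q$ then dominates $P^\star$.
\end{proof}

\subsection{Absorbing the simulation error}

\begin{lemma}\label{lem:sim}
Assume \textup{(B2)}. Let $\ell$ be convex and $L$-Lipschitz, and let $t\in(0,1]$. Put $g=\E\nabla\ell(Y)$, $b=\frac{t\sigma}{32}\,g/|g|$, and $\phi=\frac12\ell\circ S_{t,0}+\frac12\ell\circ S_{0,b}$. Then
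\[
\E\exp\bigl(\lambda[\E\ell(Y)-\phi(Y)]\bigr)\le1,\qquad\text{where }\lambda=\frac{t\sigma}{256\,LL_z^2}.
\]
\end{lemma}

\begin{proof}
We may assume $m=0$ and $L=1$. By the Gibbs variational formula, it suffices to show that
\begin{equation}\label{eq:dv}
\E_P\ell-\E_Q\phi\le256L_z^2H/(t\sigma)
\end{equation}
for every $Q$ with $H=\mathrm{KL}(Q\|P)<\infty$. Put $w=W_2(Q,P)$, so that $w^2\le2L_z^2H$ by (F1).

Suppose first that $w\ge\sigma/64$. The function $\phi$ is $2$-Lipschitz, and $\E_P\phi\ge\E_P\ell$. The left side of \eqref{eq:dv} is thus at most $2w\le128w^2/\sigma$, which proves \eqref{eq:dv}.

Now suppose $w<\sigma/64$. The mean $m'$ of $Q$ satisfies $|m'|\le w$, and the spread of $Q$ is at least $\sigma-w\ge\sigma/2$. Put $g'=\E_Q\nabla\ell$ and $A=\E_P|\nabla\ell-g'|$. Then
\[
|g-g'|\le A,\qquad \E_P|\nabla\ell|\le2A+|g|.
\]
Densities $p,q$ of $P,Q$ with respect to a common measure satisfy $p\le2q+2(\sqrt p-\sqrt q)^2$ and $\int(\sqrt p-\sqrt q)^2\le H$. Since $|\nabla\ell-g'|\le2$, it follows that $\E_Q|\nabla\ell-g'|\ge A/2-2H$. Applying Lemma~\ref{lem:pair}(b) to $Q$, centered at $m'$, we get
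\[
\E_Q\ip{\nabla\ell(y)}y\ge\frac\sigma4\Bigl(\frac A2-2H\Bigr)+\ip{g'}{m'}\ge\frac{\sigma A}8-\frac{\sigma H}2-\frac\sigma{64}(|g|+A).
\]
Also $\ip{g'}b\ge\frac{t\sigma}{32}(|g|-A)$. The subgradient inequality therefore gives
\begin{align*}
\E_Q\phi-\E_Q\ell&\ge\tfrac t2\E_Q\ip{\nabla\ell(y)}y+\tfrac12\ip{g'}b\\
&\ge\frac{t\sigma}{128}(5A+|g|)-\frac{t\sigma H}4
\ \ge\ \frac{t\sigma}{128}\E_P|\nabla\ell|-\frac{t\sigma H}4 .
\end{align*}
Next, couple $Y$ optimally with $Y'\sim Q$. Since $|\nabla\ell|\le1$,
\[
\E_P\ell-\E_Q\ell\le\E\ip{\nabla\ell(Y)}{Y-Y'}\le w\sqrt{\E_P|\nabla\ell|}\le\frac{t\sigma}{128}\E_P|\nabla\ell|+\frac{32w^2}{t\sigma}.
\]
The gradient terms in the last two displays cancel. Using $t\sigma\le L_z$, we obtain $\E_P\ell-\E_Q\phi\le65L_z^2H/(t\sigma)$, which proves \eqref{eq:dv}.
\end{proof}

\subsection{Reduction to a small discriminator}

\begin{lemma}\label{lem:disc}
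Under the hypotheses of Theorem~\ref{thm:main}(c), with $t=\tau/3$, every convex $1$-Lipschitz $\ell$ satisfies
\[
\E\ell(Y^\star)\le\E\ell(S_{t,0}Y)+\mathrm{Adv}_M+\gamma L_z .
\]
\end{lemma}

\begin{proof}
After translating and rescaling, we have $m=0$, $L_z=1$, and $\ell(0)=0$. Then $\ell^*\ge0$, and $\sigma_0\le3\sigma\le3$. Couple the outcomes so that $\E|Y^\star-Y|^2\le K^2$. We may assume that
\begin{equation}\label{eq:fail}
\E\ell(Y^\star)>\E\ell((1+t)Y),
\end{equation}
since otherwise there is nothing to prove. Put $p=(\gamma/12K)^2$ and $\eta=\gamma/(18K)$.

\emph{Step 1: most slopes lie in a set of bounded Gaussian width.}
Let $V=\nabla\ell(Y^\star)$, $a=\E\ip VY$, and $q=\E\ell^*(V)$. Then
\[
\E\ell(Y^\star)=\E\ip V{Y^\star}-q\le a+K-q,\qquad \E\ell((1+t)Y)\ge(1+t)a-q .
\]
By \eqref{eq:fail}, $a<K/t$. Moreover, $0\le\E\ell(Y)\le\E\ell((1+t)Y)<a+K-q$. Hence both $\E\ell(Y)$ and $q$ are at most $2K/t$.

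Let $\beta=2K/(tp)$ and $\mathcal V=\{v:\ell^*(v)\le\beta\}$, a compact subset of the unit ball. Markov's inequality gives $\Pr(V\notin\mathcal V)\le p$. For $v\in\mathcal V$ we have $\ip vy\le\ell(y)+\beta$, so the Gaussian floor yields
\begin{equation}\label{eq:width}
\sigma_0\E\sup_{v\in\mathcal V}\ip v\xi\le\E\sup_{v\in\mathcal V}\ip vY\le2\beta .
\end{equation}

\emph{Step 2: the other slopes can be discarded.}
Define $\ell_{\mathcal V}(y)=\sup_{v\in\mathcal V}(\ip vy-\ell^*(v))$ and $h=\ell-\ell_{\mathcal V}$. The function $h$ is nonnegative and $2$-Lipschitz, and $h(Y^\star)=0$ when $V\in\mathcal V$. By (F1) and the coupling, $h(Y^\star)$ has standard deviation at most $2+2K\le4K$. Cauchy--Schwarz gives
\[
(\E h(Y^\star))^2\le p\,\E h(Y^\star)^2\le p\bigl(16K^2+(\E h(Y^\star))^2\bigr).
\]
Therefore $\E h(Y^\star)\le6K\sqrt p=\gamma/2$.

\emph{Step 3: sparsification.}
This step follows the method of \citet{de2024}. Take the partitions of $\mathcal V$ from (F3), and let $n_0=\lceil2c_1\beta/(\sigma_0\eta)\rceil$. Let $\mathcal C$ consist of all cells $A\in\mathcal A_n$ with $n\le n_0$ and $2^{n/2}\operatorname{diam}A\le\eta$. By (F3) and \eqref{eq:width}, these cells cover $\mathcal V$. Since $n_0=O(K^4/(t\sigma_0\gamma^3))$, we have $|\mathcal C|\le2\cdot2^{2^{n_0}}\le M$ when $C$ is large enough.

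For $A\in\mathcal C$, choose $v_A\in A$ and put
\[
h_A(y)=\sup_{v\in A}\bigl(\ip{v-v_A}y-\ell^*(v)\bigr).
\]
Then $h_A$ is $(\operatorname{diam}A)$-Lipschitz, and $\ell_{\mathcal V}(y)=\max_{A\in\mathcal C}(\ip{v_A}y+h_A(y))$. Define
\[
F(y)=\max_{A\in\mathcal C}\bigl(\ip{v_A}y+\E h_A(Y)\bigr),\qquad
\Xi(y)=\max_{A\in\mathcal C}|h_A(y)-\E h_A(Y)|.
\]
We have $F\in\mathcal F_M$ and $|\ell_{\mathcal V}-F|\le\Xi$. For $x\ge2$, (F1) and a union bound give
\[
\Pr(\Xi(Y)>\eta x)\le\sum_{n\ge0}2^{2^n}\cdot2e^{-2^nx^2/2}\le4e^{-x^2/4}.
\]
Hence $\E\Xi(Y)\le4\eta$. Since $\Xi$ is $\eta$-Lipschitz, $\E\Xi(Y^\star)\le(4+K)\eta$.

Combining these bounds and using $\ell_{\mathcal V}\le\ell$,
\begin{align*}
\E\ell(Y^\star)&\le\E F(Y^\star)+(4+K)\eta+\gamma/2\\
&\le\E\ell(Y)+\mathrm{Adv}_M+(8+K)\eta+\gamma/2\\
&\le\E\ell((1+t)Y)+\mathrm{Adv}_M+\gamma .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

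Put $t=\tau/3$, fix $\omega$, and write $\ell=f(\omega,\cdot)$. We first find a deterministic map $S$, equal either to $S_{t,0}$ or to some $S_{0,b}$ with $|b|\le t\sigma/4$, such that
\begin{equation}\label{eq:pop}
J^\star(\omega)\le\E\ell(SY)+L_y\,e .
\end{equation}

In case (a), we may assume $W_2<\infty$ and take an optimal coupling. Let $\Delta$ be the projection of $Y^\star-Y$ onto the ball of radius $r=t\sigma/8$. Since $(x-r)_+\le x^2/(4r)$,
\[
\E|Y^\star-Y-\Delta|\le W_2^2(P^\star,P)/(4r)=e .
\]
Thus $J^\star(\omega)\le R_t(\omega)+L_ye$. In case (b), $Y^\star-Y$ is itself $t$-admissible, so $J^\star(\omega)\le R_t(\omega)$. In both cases, Theorem~\ref{thm:dom} gives \eqref{eq:pop} for whichever of its two samplers has the larger expected loss. In case (c), Lemma~\ref{lem:disc} gives \eqref{eq:pop} with $S=S_{t,0}$.

Apply Lemma~\ref{lem:sim} to the convex $\frac43L_y$-Lipschitz function $\ell\circ S$. The maps compose according to
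\[
S_{s,b}\circ S_{s',b'}=S_{s+s'+ss',\ b+(1+s)b'}.
\]
The resulting $\phi$ is therefore an average of two functions $\ell\circ S_{s'',b''}$ with $s''\le2t+t^2\le\tau$ and $|b''|\le\tau\sigma$. With $Y_i=G_{\hat\theta}(z_i)$, assumption (B3) gives
\[
\frac1N\sum_{i=1}^N\phi(Y_i)\le\hat U_N(\omega).
\]
The function $\phi$ does not depend on the latent draws. By Lemma~\ref{lem:sim}, independence, and Markov's inequality, with probability at least $1-\delta'$,
\[
\E\ell(SY)\le\hat U_N(\omega)+\frac{1024\,L_yL_z^2}{\tau\sigma}\cdot\frac{\log(1/\delta')}N .
\]

We finish as in \citet{zhang2026sro}. Take $\delta'=\delta/N_\W(\varepsilon)$ and a union bound over the $\varepsilon$-net. Both $J^\star$ and $\hat U_N$ are $L_\omega$-Lipschitz in $\omega$, so passing from the net to $\W$ costs $2L_\omega\varepsilon$. Together with \eqref{eq:pop}, this proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

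Condition on $\omega_j$ and write $g=g(\omega_j)$. We have $\E|\hat g_j-g|\le L_y/\sqrt B$ and $\ip g{\hat g_j/|\hat g_j|}\ge|g|-2|\hat g_j-g|$. The subgradient inequality and Theorem~\ref{thm:dom} give
\[
\E[f(\omega_j,\tilde Y_j)\mid\omega_j]\ge C_\tau(\omega_j)-\frac{\tau\sigma L_y}{4\sqrt B}\ge R_\tau(\omega_j)-\frac{\tau\sigma L_y}{4\sqrt B}.
\]
Fix $\omega\in\W$ and let $\alpha=D_\W/(L_\omega\sqrt T)$. Convexity in $\omega$ and nonexpansiveness of the projection give
\[
f(\omega_j,\tilde Y_j)-f(\omega,\tilde Y_j)\le\frac{|\omega_j-\omega|^2-|\omega_{j+1}-\omega|^2}{2\alpha}+\frac{\alpha L_\omega^2}2 .
\]
The average of the right side over $j$ is at most $D_\W L_\omega/\sqrt T$. Given $b_j$, the law of $\tilde Y_j$ is a mixture of two samplers in the ball, so $\E f(\omega,\tilde Y_j)\le U_\rho(\omega)$. Since $R_\tau$ is convex, $R_\tau(\bar\omega)\le T^{-1}\sum_jR_\tau(\omega_j)$, and the first claim follows. The second follows from $U_{\rho/\kappa}=U_{r/\Lambda}\le D_r\le R_\tau$. \qed

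\end{document}
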